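# Numberings Optimal for Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan characterized the numberings which are effectively optimal for finite, explanatory and vacillatory learning, and left the behaviourally correct case open. This paper characterizes both the effectively optimal and the optimal numberings for that criterion. The two properties are $\Sigma^0_5$-complete and $\Pi^0_6$-complete, respectively, so neither characterization can be replaced by one of lower arithmetical complexity. Unlike for the other three criteria, converting a learner may require its program rather than just its conjectures. The open problems of Jain and Stephan on Ke-numberings are also solved: there is a behaviourally correctly learnable class which cannot be learnt using any Ke-numbering, and no Ke-numbering is optimal for consistent learning.

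## 1 Introduction

In Gold's model of learning [8], a machine reads a listing of a recursively enumerable (r.e.) language and keeps proposing grammars for it. An explanatory learner has to settle on one correct grammar. A behaviourally correct learner [2, 12] may change its grammar forever, provided that only finitely many of its proposals are wrong. The grammars are indices in a numbering of r.e. sets, and the choice of this numbering affects what can be learnt.

Freivalds, Kinber and Wiehagen [7] studied this effect for one-one numberings of functions. Jain and Stephan [10] did so for languages. They also introduced Ke-numberings, which contain all r.e. sets and have an equivalence problem that is recursive in the halting problem $K$. In a second paper [11] they called a numbering *optimal* for a criterion if it supports every learnable class, and *effectively optimal* if learners can moreover be converted to it by an algorithm. Their characterization theorem, recalled as Theorem 3 below, describes effective optimality for finite, explanatory and vacillatory learning. They note that a good characterization for behaviourally correct learning is missing, and they close with three questions [11, Open Problems 35 and 36]. Can every behaviourally correctly learnable class be learnt using some Ke-numbering? Is some Ke-numbering optimal for behaviourally correct learning? Is some Ke-numbering optimal for consistent learning?

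Theorem 9 extends the characterization theorem to behaviourally correct learning, and it covers optimality as well as effective optimality. It rests on a description of the learnable classes by an inclusion condition on numberings (Proposition 7).

The resulting conditions are less simple than $K$-acceptability. Section 4 gives two reasons why this is unavoidable. The earlier characterizations are all $\Sigma^0_4$, whereas Theorem 12 shows that the two properties considered here are complete for $\Sigma^0_5$ and $\Pi^0_6$, the levels attained by our conditions. (Beros [3] proved $\Sigma^0_5$-completeness for a different problem, the behaviourally correct learnability of a given uniformly r.e. family.) Furthermore, the earlier characterizations convert a learner by translating its conjectures. Theorem 13 gives an effectively optimal numbering for which no conversion of this kind exists.

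Section 5 answers all three questions negatively. Theorem 14 constructs one class which defeats all Ke-numberings, and Theorem 19 deals with consistent learning. Theorem 17 shows that the first answer changes if the numbering need not contain all r.e. sets.

## 2 Preliminaries

We follow [13] for recursion theory and [11] for learning theory. A *numbering* $A$ is a uniformly r.e. sequence $A_0,A_1,A_2,\ldots$ of subsets of $\mathbb N$. It is *universal* if all r.e. sets occur in it. It is *acceptable* (*$K$-acceptable*) if the indices of any numbering can be translated into equivalent $A$-indices by a recursive ($K$-recursive) function. Fix an acceptable numbering $W$. Setting $B^k_i=\{x:\langle i,x\rangle\in W_k\}$ gives a list $B^0,B^1,B^2,\ldots$ of all numberings. The finite set with canonical index $i$ is $D_i$, and $A_{i,s}$ is the finite part of $A_i$ enumerated within $s$ steps. Tuples and finite sets are identified with their codes.

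A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. The first $n$ entries of a sequence $T$ form $T[n]$, and $\preceq$ is the prefix relation. A *learner* is an algorithm mapping finite sequences to indices.

**Definition 1 (Bārzdiņš [2], Gold [8], Osherson and Weinstein [12]).** A learner $M$ *behaviourally correctly learns* $L$ using $A$ iff each text $T$ for $L$ satisfies $A_{M(T[n])}=L$ for almost all $n$. It *explanatorily learns* $L$ iff, in addition, $M(T[n])$ is eventually constant on each such text. It learns a class iff it learns all its members.

From now on, "learns" and "optimal" refer to behaviourally correct learning unless another criterion is named. The default numbering is $W$.

Learners are taken to be total. This is no restriction: on input $\sigma$ one can output $M(\tau)$ for the longest $\tau\preceq\sigma$ on which $M$ halts within $|\sigma|$ steps, and $0$ if there is none. Applying this to all programs gives a uniformly recursive list $M_0,M_1,M_2,\ldots$ of total learners which suffices for every numbering.

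**Definition 2 (Jain and Stephan [10, 11]).** A numbering $A$ is *optimal* for a criterion iff each class learnable under that criterion using $W$ is also learnable using $A$. It is *effectively optimal* iff from a program for a learner $M$ one can compute a learner which learns, using $A$, everything that $M$ learns using $W$. A *Ke-numbering* is a universal numbering $A$ with $\{\langle i,j\rangle:A_i=A_j\}\le_T K$.

The result to be extended is the following. Finite and vacillatory learning are defined in [11] and are not needed in our proofs.

**Theorem 3 (Jain and Stephan [11, Theorem 6]).** *For a universal numbering $A$, effective optimality is equivalent to acceptability in the case of finite learning, and to $K$-acceptability in the case of explanatory learning. In the case of vacillatory learning, it is equivalent to the existence of a $K$-recursive function which maps each $d$ to an upper bound on some $A$-index of $W_d$.*

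## 3 Optimality and Effective Optimality

The first step is to remove the order of the data.

**Definition 4.** A *sample* is a pair $(D,t)$ of a finite set and a number. A statement holds *for all large samples of $L$* iff there are a finite $F\subseteq L$ and a number $r$ such that it holds whenever $F\subseteq D\subseteq L$ and $t\ge r$. A function $f$ *represents $L$ in $A$* iff $A_{f(D,t)}=L$ for all large samples of $L$.

If a recursive $f$ represents $L$ in $A$, then $\sigma\mapsto f(\mathrm{content}(\sigma),|\sigma|)$ learns $L$ using $A$. For acceptable numberings, learners of this form are known to suffice [5]. We need this fact for arbitrary numberings, where indices cannot be combined into new ones. The following search for a locking sequence [4] is essentially that of Beros [3, proof of Theorem 4.1]. It serves our purpose because it only returns conjectures of the given learner.

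**Proposition 5.** *Let $A$ be a numbering. From a learner $M$ one can compute a recursive function $g$ which represents in $A$ every set learnt by $M$ using $A$.*

**Proof.** Choose a recursive predicate $R$ with
$$A_i\ne A_j\iff\exists w\,\forall u\,R(i,j,w,u).$$
For a set $X$ and $t\in\mathbb N\cup\{\infty\}$, the *$(X,t)$-run* starts with the empty sequence $\sigma_0$. Given $\sigma_n$ with $n<t$, it takes the pair $(\tau,w)$ with the least code below $t$ such that
$$\mathrm{content}(\tau)\subseteq X\quad\text{and}\quad\forall u<t\;R(M(\sigma_n),M(\sigma_n\tau),w,u).$$
It puts $\sigma_{n+1}=\sigma_n\tau a$, where $a=n$ if $n\in X$ and $a=\#$ otherwise. The run stops if there is no such pair or if $n=t$. For a sample $(D,t)$, let $g(D,t)$ be the conjecture of $M$ on the last sequence of the $(D,t)$-run.

Suppose that $M$ learns $L$. An infinite $(L,\infty)$-run would produce a text for $L$ on which the conjectured set changes infinitely often. So this run ends with some $\sigma_m$. On all extensions of $\sigma_m$ over $L\cup\{\#\}$, the learner conjectures the same set, which must be $L$.

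Each of the $m$ pairs chosen in this run passes its test for all large samples of $L$. Each of the finitely many pairs rejected before it fails for all large samples, either because its content is not within $L$ or because some fixed $u$ refutes it. Moreover, $D$ and $L$ agree below $m$ for all large samples. Hence, for all large samples, the $(D,t)$-run begins with $\sigma_0,\ldots,\sigma_m$. Its last sequence extends $\sigma_m$ over $L\cup\{\#\}$, so $A_{g(D,t)}=L$. □

The second step is to describe the learnable classes without mentioning learners. The next notion is a relative of Angluin's tell-tale sets [1]. Descriptions of explanatory learning by structured numberings were given by Jain and Sharma [9].

**Definition 6.** Let $B$ be a numbering. An infinite set $L$ is *anchored in $B$* iff there is an index $i$, called an *anchor*, such that $D_i\subseteq B_i=L$ and
$$\forall j\;[\,D_j\subseteq B_i\ \wedge\ D_i\subseteq B_j\ \Rightarrow\ B_j\subseteq B_i\,].$$
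A finite set $L$ is *anchored in $B$* iff no infinite $B_j$ satisfies $D_j\subseteq L\subseteq B_j$.

For example, if $B_i=K\cup D_i$ for all $i$, then every $B_i$ is anchored in $B$.

Given $B$ and a sample $(D,t)$, let $V(D,t)$ be the least set $X\supseteq D$ which contains $B_j$ whenever
$$D_j\subseteq X,\qquad D\cup D_j\subseteq B_j\qquad\text{and}\qquad |B_j|>t.\tag{1}$$
Call $j$ *active* for $(D,t)$ iff (1) holds with $X=V(D,t)$. The conditions in (1) are verified by finite positive information. Thus $V(D,t)$ and the set of active indices are r.e., uniformly in the sample and an index of $B$. We write $V^k$ for $V$ when $B=B^k$.

**Proposition 7.**
(a) *If $L$ is anchored in $B$, then $V(D,t)=L$ for all large samples of $L$.*
(b) *From a learner $M$ one can compute a number $k$ such that all sets learnt by $M$ are anchored in $B^k$.*

*Hence a class is learnable iff all its members are anchored in one numbering.*

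**Proof.** (a): Let $L$ be infinite with anchor $i$, and let $D_i\subseteq D\subseteq L$. Every $j$ satisfying (1) with $X=L$ has $B_j\subseteq L$, so $V(D,t)\subseteq L$. As $i$ is active, equality holds.

Let $L$ be finite. Only finitely many $j$ satisfy $D_j\subseteq L\subseteq B_j$, and the corresponding sets $B_j$ are finite. For large $t$, no $j$ satisfies (1) with $X=D=L$. Then $V(L,t)=L$ and no index is active.

(b): Apply Proposition 5 to $W$ and $M$ to obtain $g$, and put
$$F_{j,n}=D_j\cup W_{g(D_j,|D_j|),n}.$$
Call $F_{j,n}$ *confirmed* iff $F_{j,n}\subseteq W_{g(D,t)}$ for all samples with $D_j\subseteq D\subseteq F_{j,n}$ and $|D_j|\le t\le|F_{j,n}|$. This is an r.e. condition on $j,n$. Let $B_j$ be the union of the confirmed $F_{j,n}$. An index $k$ of $B$ is computable from $M$. Since the $F_{j,n}$ increase with $n$, every non-empty finite subset of $B_j$ lies in a confirmed one.

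Let $L$ be an infinite set learnt by $M$. Choose $D_i\subseteq L$ so large that $W_{g(D,t)}=L$ whenever $D_i\subseteq D\subseteq L$ and $t\ge|D_i|$. All $F_{i,n}$ are confirmed, so $B_i=L$. Suppose that $D_j\subseteq L$, $D_i\subseteq B_j$ and $x\in B_j$. Some confirmed $F_{j,n}$ contains $D_i\cup\{x\}$. Taking $D=D_i\cup D_j$ and $t=|D|$ gives $x\in W_{g(D,t)}=L$. Thus $i$ is an anchor.

Let $L$ be a finite set learnt by $M$, so that $W_{g(L,t)}=L$ for almost all $t$. If $B_j$ were infinite with $D_j\subseteq L\subseteq B_j$, there would be arbitrarily large confirmed sets $F_{j,n}\supseteq L$. Each of them is contained in $W_{g(L,|F_{j,n}|)}$, which is impossible. □

**Definition 8.** A numbering $A$ is *locally acceptable* iff for every $k$ there is a recursive function $f_k$ which represents in $A$ all sets anchored in $B^k$. It is *uniformly locally acceptable* iff the $f_k$ can be chosen uniformly recursive.

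Such a numbering is universal, since each r.e. set $L$ is anchored in the numbering $L,L,L,\ldots$.

**Theorem 9.** *For behaviourally correct learning, a numbering is*
(a) *effectively optimal iff it is uniformly locally acceptable;*
(b) *optimal iff it is locally acceptable.*

**Proof.** For necessity, let $A$ be optimal and let $k$ be given. By Proposition 7(a), the learner which conjectures $V^k(\mathrm{content}(\sigma),|\sigma|)$ learns all sets anchored in $B^k$ using $W$. Hence some learner learns them using $A$, and Proposition 5 turns it into $f_k$. If $A$ is effectively optimal, each step is effective in $k$.

For sufficiency, let $M$ be a learner using $W$ and compute $k$ by Proposition 7(b). Then $\sigma\mapsto f_k(\mathrm{content}(\sigma),|\sigma|)$ learns, using $A$, all sets learnt by $M$. If the $f_k$ are uniformly recursive, this learner is computable from $M$. □

## 4 The Complexity of Optimality

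This section shows that no characterization in the style of Theorem 3 is possible.

Call a sample $c=(F,r)$ a *lock* of $V^k$ iff $V^k(D,t)=V^k(c)$ whenever $F\subseteq D\subseteq V^k(c)$ and $t\ge r$. This is a $\Pi^0_2$ condition. Let
$$S_k=\{V^k(c):c\text{ is a lock of }V^k\}.$$
By Proposition 7(a), $S_k$ contains all sets anchored in $B^k$. The usual tell-tale argument gives the following.

**Proposition 10.** *Let $p\in\mathbb N$, let $F$ be finite and let $a\notin F$. There is a set $C\notin\bigcup_{k<p}S_k$ with at most $p+1$ non-elements such that $F\subseteq C$ and $a\notin C$.*

**Proof.** Start with $C_0=\mathbb N-\{a\}$. As long as $C_j\in S_k$ for some $k<p$, pick such a $k$ and a lock $(F_j,r_j)$ of $V^k$ with value $C_j$. Obtain $C_{j+1}$ from $C_j$ by removing an element outside $F\cup F_0\cup\ldots\cup F_j$.

If the same $k$ were picked at steps $i<j$, then $V^k(F_i\cup F_j,\max(r_i,r_j))$ would equal both $C_i$ and $C_j$. So the process stops at some $j\le p$, and $C=C_j$ is as required. □

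As in several constructions of [11], we now spoil indices whose parameters are too small. With $\varphi^K_e$ denoting the $e$-th partial $K$-recursive function, put
$$h(x)=1+\max(\{0\}\cup\{\varphi^K_e(y):e,y\le x\text{ and }\varphi^K_e(y)\text{ is defined}\}).$$
The function $h$ is non-decreasing and exceeds each total $K$-recursive function almost everywhere. The relation $t\ge h(x)$ is $\Pi^0_2$.

For a $\Pi^0_2$ predicate $Q(m,k,c,t)$, define a numbering $A^Q$ with indices $\langle m,u,k,D,t\rangle$. Call $m$ the *level* of the index. The index is *valid* iff

- $u\ge h(m)$ and $t\ge h(u)$, and
- some lock $c=(F,r)$ of $V^k$ satisfies $F\subseteq D\subseteq V^k(c)$, $r\le t$ and $Q(m,k,c,t)$.

The quantifier over $c$ is bounded, so validity is $\Pi^0_2$. Take uniformly r.e. sets $Y_i$ such that $Y_i$ is infinite iff $i$ is valid. For $i=\langle m,u,k,D,t\rangle$, put
$$A^Q_i=\{x\in V^k(D,t):x<|Y_i|\}.$$
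A valid index names the set $V^k(D,t)=V^k(c)\in S_k$, and an invalid index names a finite set. The construction is uniform in $Q$.

Say that $m$ *serves* $k$ iff, for each lock $c$ of $V^k$, $Q(m,k,c,t)$ holds for almost all $t$.

**Proposition 11.**
(a) *If every $k$ is served by some $m$, then $A^Q$ is optimal. If one $m$ serves all $k$, then $A^Q$ is effectively optimal.*
(b) *Suppose there is a $p$ such that the indices of each fixed level name only finitely many infinite sets outside $\bigcup_{k<p}S_k$. Then $A^Q$ is not optimal.*

**Proof.** (a): If $m$ serves $k$, then $f_k(D,t)=\langle m,h(m),k,D,t\rangle$ represents all members of $S_k$ in $A^Q$. Here $m$ and $h(m)$ are constants, so Theorem 9 applies.

(b): Apply Proposition 10 with varying $a$. It follows that, for some $q\le p+1$, the class $S$ of all sets with exactly $q$ non-elements has infinitely many members outside $\bigcup_{k<p}S_k$. The class $S$ is learnt by conjecturing the complement of the $q$ least unseen numbers. Assume that $N$ learns $S$ using $A^Q$.

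For $C\in S$, given by its non-elements, let $m_s,u_s,t_s$ be the corresponding components of the $s$-th conjecture of $N$ on the ascending text for $C$. As $C$ is infinite, almost all these conjectures are valid. The $u_s$ are bounded. Otherwise, given $x$, one could search beyond the last invalid conjecture for an $s$ with $u_s\ge x$, and thereby compute a number $t_s\ge h(x)$. Hence $\max_s u_s$ exists and can be found from $C$ with oracle $K$.

Given $x$, some member of $S$ has no index of level below $x$. So a search with oracle $K$ finds a set $C\in S$ and a number $s_0$ such that $m_s\ge x$ for all $s\ge s_0$. Any such $C$ satisfies $\max_s u_s\ge h(x)$, by validity of the late conjectures. This gives a $K$-recursive upper bound on $h$, a contradiction. □

**Theorem 12.** *For behaviourally correct learning, $\{e:B^e\text{ is effectively optimal}\}$ is $\Sigma^0_5$-complete and $\{e:B^e\text{ is optimal}\}$ is $\Pi^0_6$-complete.*

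**Proof.** Being an anchor of an infinite set is $\Pi^0_2$, and being an anchored finite set is $\Sigma^0_2$. That a total recursive function represents a given r.e. set in $B^e$ is $\Sigma^0_3$. Hence the statement that a program is total and represents all sets anchored in $B^k$ is $\Pi^0_4$. Theorem 9 now gives both upper bounds.

Let $X$ be a $\Sigma^0_5$ set. Write
$$y\in X\iff\exists m\,\forall n\,\exists t\;R(y,m,n,t)$$
with $R$ in $\Pi^0_2$. Given $y$, define
$$Q(m,k,c,t)\iff\forall n\le\langle k,c\rangle\;\exists t'\le t\;R(y,m,n,t').$$
If $y\in X$, a witness $m$ serves all $k$, so $A^Q$ is effectively optimal. If $y\notin X$, then for each $m$ only finitely many pairs $(k,c)$ satisfy $Q(m,k,c,t)$ for some $t$. By Proposition 11(b) with $p=0$, $A^Q$ is not optimal.

Now let $X$ be a $\Pi^0_6$ set. Write
$$y\in X\iff\forall p\,\exists w\,\forall n\,\exists t\;R(y,p,w,n,t)$$
with $R$ in $\Pi^0_2$. Given $y$, define
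$$Q(m,k,c,t)\iff\forall p\le k\;\exists w\le m\;\forall n\le\langle k,c\rangle\;\exists t'\le t\;R(y,p,w,n,t').$$
If $y\in X$, then $k$ is served by any $m$ which bounds witnesses $w$ for $p=0,\ldots,k$. So $A^Q$ is optimal. If $y\notin X$, fix a $p$ without a witness. For each $m$, only finitely many pairs $(k,c)$ with $k\ge p$ satisfy $Q(m,k,c,t)$ for some $t$. By Proposition 11(b), $A^Q$ is not optimal. □

Each condition in Theorem 3 asks for a program which is total, possibly relative to $K$, and whose values satisfy a $\Pi^0_2$ requirement. Such conditions are $\Sigma^0_4$, and universality is $\Pi^0_4$. By Theorem 12, no condition of this form works for behaviourally correct learning.

There is a second difference. The conversions in the proof of Theorem 3 use the given learner only as an oracle. For behaviourally correct learning this can be impossible.

**Theorem 13.** *There is an effectively optimal numbering $A$ for which no oracle machine $\Theta$ has the following property: for every learner $M$, the machine $\Theta^M$ learns using $A$ all sets that $M$ learns using $W$.*

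**Proof.** Let $Q(m,k,c,t)$ say that $t\ge h(k)$. By Proposition 11(a), $A=A^Q$ is effectively optimal. Assume that $\Theta$ exists. For a finite or infinite sequence $\rho$ of numbers, let $\Theta^\rho$ be $\Theta$ run with the oracle $\eta\mapsto\rho(|\eta|)$. The computation diverges if it asks for an entry which does not exist.

By the recursion theorem, the following construction may use a recursive function $e$ with
$$W_{e(n,d)}=\begin{cases}\mathbb N,&\text{if }d\text{ is selected in step }n;\\ \mathbb N-D_d,&\text{otherwise.}\end{cases}$$
Start with empty sequences $\sigma_0$ and $\rho_0$. In step $n$, search for $d,r,\tau$ such that, for $\rho=\rho_n\,e(n,d)^r$, the computation $\Theta^\rho(\sigma_n\tau)$ halts with an index whose component $k$ is at least $n$. Here the exponent $r$ denotes repetition. Select $d$ and put
$$\rho_{n+1}=\rho_n\,e(n,d)^{r+1},\qquad\sigma_{n+1}=\sigma_n\,\tau\,n.$$

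Suppose that step $n$ starts but never ends. By Proposition 10 there is a set $C=\mathbb N-D_d$ which contains $\mathrm{content}(\sigma_n)$ and lies outside $\bigcup_{k<n}S_k$. The learner given by the sequence $\rho_n\,e(n,d)^\infty$ learns $C$. With this oracle, $\Theta$ outputs an $A$-index of $C$ on some extension of $\sigma_n$. That index is valid, so its component $k$ is at least $n$. Thus the search succeeds after all.

Hence $\bigcup_n\rho_n$ is a recursive sequence of indices of $\mathbb N$, and $\bigcup_n\sigma_n$ is a text for $\mathbb N$. For almost all $n$, the index found in step $n$ therefore names $\mathbb N$ and is valid. Its component $t$ is computable from $n$ and satisfies $t\ge h(k)\ge h(n)$, a contradiction. □

## 5 Ke-Numberings

For a function $P$, let $\mathrm{gr}(P)=\{\langle x,P(x)\rangle:x\in\mathrm{dom}(P)\}$. We write $M(P[n])$ for the conjecture of $M$ on the first $n$ entries of the text $\langle0,P(0)\rangle,\langle1,P(1)\rangle,\ldots$.

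Both diagonalizations in this section wait for a conjecture to predict a function value and then contradict it, as in [2, 6]. The difficulty in the first one is to keep the resulting class learnable.

**Theorem 14.** *There is a behaviourally correctly learnable class of graphs of recursive functions which is not behaviourally correctly learnable using any Ke-numbering. In particular, no Ke-numbering is optimal for behaviourally correct learning.*

**Proof.** List effectively all triples $(A,E,M)$ consisting of two numberings and one of the learners $M_0,M_1,M_2,\ldots$. Call $k$ *proper* iff, in the $k$-th triple, $A$ is universal and
$$\forall a,b\;[\,A_a=A_b\iff E_{\langle a,b\rangle}\text{ is finite}\,].$$
Equality in a Ke-numbering is $\Sigma^0_2$. So every Ke-numbering occurs together with every $M_i$ in a triple with a proper index.

Fix $k$ and its triple. For a string $\tau$ of numbers, put $P=\tau0^\infty$, $G=\mathrm{gr}(P)$ and $a_n=M(P[n])$. Let $Z$ consist of those $n$ for which there is a $b$ such that

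- $E_{\langle a_n,b\rangle}$ is finite,
- $A_c\ne G$ for all $c<b$, and
- $A_b$ and $G$ agree on all numbers below $n$.

The set $Z$ is $\Sigma^0_2$ uniformly in $k$ and $\tau$. Take a uniformly recursive approximation such that $n\in Z$ iff $n\in Z_s$ for almost all $s$.

**Claim 15.** *If $k$ is proper, then $Z$ contains all $n$ with $A_{a_n}=G$ and only finitely many other numbers.*

Let $b^*$ be the least $A$-index of $G$, which exists by universality. If $A_{a_n}=G$, then $b^*$ witnesses $n\in Z$. Conversely, every witness $b$ is at most $b^*$, and the witness $b^*$ implies $A_{a_n}=G$. Each $b<b^*$ is a witness for only finitely many $n$, since $A_b\ne G$. This proves the claim.

We define a function $\psi_k$ in rounds. Round $r$ begins at a stage $s_r$ with a string $\tau_r$ of length at most $s_r$. It uses the objects $P,G,a_n,Z$ belonging to $\tau_r$. Initially $s_0=1$ and $\tau_0$ consists of the single number $k$.

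Stage $s$ of round $r$:

- For each $n$ with $s_r\le n\le s$, place marker $n$ at position
$$x_s(n)=\max(\{n\}\cup\{v\le s:n\notin Z_v\}).$$
- If some such $n$ satisfies $\langle x_s(n),0\rangle\in A_{a_n,s}$, take the least one and end the round. Put $\tau_{r+1}=P[x_s(n)]\,1$ and $s_{r+1}=s+1$.

End Stage $s$.

Since $|\tau_r|\le n\le x_s(n)\le s$, the string $\tau_{r+1}$ properly extends $\tau_r$ and $P[n]$, and its length is at most $s_{r+1}$. If all rounds end, let $\psi_k=\bigcup_r\tau_r$. If round $r$ never ends, let $\psi_k=\tau_r0^\infty$. In either case $\psi_k$ is total and recursive, with $\psi_k(0)=k$. The required class is
$$S=\{\mathrm{gr}(\psi_k):k\text{ is proper}\}.$$

Let $k$ be proper. We first check that $M$ does not learn $\mathrm{gr}(\psi_k)$ using $A$. A round $r$ which ends provides numbers $n\ge s_r$ and $x$ with $\langle x,0\rangle\in A_{M(\psi_k[n])}$ and $\psi_k(x)=1$. So if all rounds end, $M$ is wrong infinitely often.

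Suppose that round $r$ never ends. Marker $n$ comes to rest if $n\in Z$ and tends to infinity otherwise. If $A_{a_n}=G$ for some $n\ge s_r$, then by Claim 15 marker $n$ comes to rest at some $x\ge|\tau_r|$. The pair $\langle x,0\rangle\in G$ eventually appears in $A_{a_n}$, which would end the round. Hence $M$ is wrong for all $n\ge s_r$. Claim 15 now also gives:
$$\text{in a round which never ends, only finitely many markers come to rest.}\tag{2}$$
Thus $S$ is not learnable using any Ke-numbering.

It remains to learn $S$ using $W$. For a non-empty string $\sigma$ of numbers, run the construction for $k=\sigma(0)$, and let $P_s$ be the function $P$ in use at stage $s$. Enumerate $\langle y,P_s(y)\rangle$ into a set $U_\sigma$ whenever $\sigma\preceq P_s$, $y\le s$, and no marker at stage $s$ has a position $x$ with $|\sigma|\le x\le y$. The sets $U_\sigma$ are uniformly r.e.

**Claim 16.** *If $k$ is proper, then $U_\sigma=\mathrm{gr}(\psi_k)$ for almost all $\sigma\preceq\psi_k$.*

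Let $\sigma\preceq\psi_k$, and suppose that $\langle y,P_s(y)\rangle$ is enumerated at stage $s$. If the current round never ends, then $P_s=\psi_k$ and the pair is correct. Otherwise the round ends at a stage $s'\ge s$ through a marker $n$ at position $x=x_{s'}(n)$. Then $x$ is the first argument on which $P_s$ and $\psi_k$ differ. Both extend $\sigma$, so $x\ge|\sigma|$. If $x>s$, then $x>y$. If $x\le s$, then marker $n$ was already at $x$ at stage $s$, and the enumeration rule again gives $x>y$. Hence $P_s(y)=\psi_k(y)$. This shows that $U_\sigma\subseteq\mathrm{gr}(\psi_k)$.

For the converse, suppose first that all rounds end. Given $y$, any stage of a round with $|\tau_r|>\max(y,|\sigma|)$ has all markers above $y$ and enumerates $\langle y,\psi_k(y)\rangle$. Suppose instead that some round never ends. By (2), almost all $\sigma\preceq\psi_k$ have a length exceeding the final positions of all markers which come to rest. Fix such a $\sigma$ and any $y$. Only markers $n\le y$ can occupy a position up to $y$, and each of them either comes to rest below $|\sigma|$ or eventually passes $y$. So $\langle y,\psi_k(y)\rangle$ is enumerated at a late stage. This proves the claim.

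Given data from the graph of a function, the learner finds the longest string $\sigma$ whose graph has appeared. It conjectures $U_\sigma$ if $\sigma$ is non-empty, and uses a default conjecture in all other cases. By Claim 16 it learns $S$. □

Universality entered only through Claim 15, but it cannot be dropped. The next proof lets each set follow ever smaller indices, a device also used for constructing Ke-numberings in [10]. Anchors make these switches harmless.

**Theorem 17.** *Every behaviourally correctly learnable class can be learnt using a numbering, not necessarily universal, whose equivalence problem is $K$-recursive.*

**Proof.** By Proposition 7, the members of the class are anchored in some numbering $B$. For each sample $p=(D,t)$, enumerate a set $H_p$ as follows. Start with $H_{p,0}=D$. At stage $s$, let $j_s$ be the least index found so far to be active for $p$. If $j_s$ exists and $H_{p,s}\subseteq B_{j_s,s}$, put $H_{p,s+1}=B_{j_s,s}$. Otherwise put $H_{p,s+1}=H_{p,s}$.

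Then $D\subseteq H_p\subseteq V(p)$. If no index is active, $H_p=D$. If $j$ is the least active index, then either $H_{p,s+1}=B_{j,s}$ for almost all $s$, or $H_p$ is a finite set not contained in $B_j$.

We show that $H_p=H_q$ iff $H_{p,s}=H_{q,s}$ for almost all $s$. Only the case of equal infinite sets needs an argument. Let $j$ and $j'$ be the least active indices for $p$ and $q$, so that $B_j=H_p=H_q=B_{j'}$. We have
$$D\cup D_{j'}\subseteq B_{j'}\subseteq V(p),$$
and $B_{j'}$ is infinite. Thus $j'$ is active for $p$, and $j\le j'$. By symmetry $j=j'$, so the approximations eventually coincide. Equality in $H$ is therefore $\Sigma^0_2$. As it is also $\Pi^0_2$, it is $K$-recursive.

Let $L$ be infinite with anchor $i$. For all large samples $p=(D,t)$ of $L$, the index $i$ is active, $V(p)=L$, and $D\not\subseteq B_j$ for each $j\le i$ with $L\not\subseteq B_j$. The least active $j$ then satisfies $B_j=L$. Since $H_p\subseteq L$, it follows that $H_p=L$. If $L$ is finite and anchored, no index is active for its large samples, so again $H_p=L$. Hence $\sigma\mapsto(\mathrm{content}(\sigma),|\sigma|)$ learns the class using $H$. □

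We turn to consistent learning, in the total version used in [11].

**Definition 18 (Wiehagen and Liepe [14]).** A class is *consistently learnable* iff it has an explanatory learner whose conjectured set contains $\mathrm{content}(\sigma)$ on every input $\sigma$.

**Theorem 19.** *No Ke-numbering is optimal for consistent learning.*

**Proof.** The class of all sets $\mathrm{gr}(\tau0^\infty)$ is consistently learnable. On data forming the graph of a finite function, the learner outputs a canonical index for the extension of that function by zeros. On other data it conjectures $\mathbb N$.

Assume that a Ke-numbering $A$ is optimal for consistent learning. Then this class has an explanatory learner using $A$, and its limits yield an $A$-index of $\mathrm{gr}(\tau0^\infty)$ $K$-recursively in $\tau$. So the relation $A_a=\mathrm{gr}(\tau0^\infty)$ is $K$-recursive. Let $q(a,\tau,s)\in\{0,1\}$ be a recursive approximation to it.

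Define functions $\psi_k$ as follows. Put $\psi_k(0)=k$. For $x\ge1$, let $\tau$ be the shortest non-empty string with $\psi_k[x]\preceq\tau0^\infty$. For each $n$ with $|\tau|\le n\le x$, put $a_n=M_k(\psi_k[n])$ and find the least $s\ge x$ such that
$$\langle x,0\rangle\in A_{a_n,s}\quad\text{or}\quad q(a_n,\tau,s)=0.$$
Let $\psi_k(x)=1$ if, for some $n$, the first alternative holds at the stage found. Otherwise let $\psi_k(x)=0$.

Each search ends: the first alternative eventually holds if $A_{a_n}=\mathrm{gr}(\tau0^\infty)$, and the second one does otherwise. Thus the $\psi_k$ are total and uniformly recursive. Their graphs form a consistently learnable class. The learner outputs a fixed index of $\mathrm{gr}(\psi_k)$ if the data contain $\langle0,k\rangle$ and lie within that graph, and it conjectures $\mathbb N$ if there is no such $k$.

However, $M_k$ does not learn $\mathrm{gr}(\psi_k)$ using $A$, even behaviourally correctly. If $\psi_k$ takes the value $1$ infinitely often, then $|\tau|$ tends to infinity and infinitely many conjectures $a_n$ are refuted. Otherwise $\tau$ is eventually constant and $\psi_k=\tau0^\infty$. Suppose that some $a_n$ with $n\ge|\tau|$ were correct. For large $x$ we would have $q(a_n,\tau,s)=1$ for all $s\ge x$, which forces $\psi_k(x)=1$. So almost all conjectures are wrong. As $k$ was arbitrary, this contradicts the optimality of $A$. □

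## 6 Open Problems

Theorems 14 and 19 show that the equivalence problem of an optimal numbering is not recursive in $K$. They do not determine its degree.

**Open Problem 20.** *If a numbering is optimal for behaviourally correct learning, must its equivalence problem together with $K$ compute $K'$? Does this hold for consistent learning?*

## 7 Conclusion

With Theorem 9, effective optimality is characterized for all four main criteria of [11]. Behaviourally correct learning differs from the other three in two ways: the property lies strictly higher in the arithmetical hierarchy, and it does not guarantee that learners can be converted by translating their conjectures.

Ke-numberings were already known not to be optimal for finite, explanatory or vacillatory learning [11, Remark 34]. Theorems 14 and 19 add behaviourally correct and consistent learning to this list. Every behaviourally correctly learnable class has a hypothesis space containing all r.e. sets, and also one whose equivalence problem is decidable in the limit. For some classes, no hypothesis space has both properties.

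## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. Janis Bārzdiņš. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, 1:82–88, Latvian State University, 1974.
3. Achilles A. Beros. Learning theory in the arithmetic hierarchy. *The Journal of Symbolic Logic*, 79:908–927, 2014. arXiv:1302.7069.
4. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
5. Lorenzo Carlucci, Sanjay Jain, Efim Kinber and Frank Stephan. Variations on U-shaped learning. *Information and Computation*, 204:1264–1294, 2006.
6. John Case and Carl Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
7. Rūsiņš Freivalds, Efim Kinber and Rolf Wiehagen. Inductive inference and computable one-one numberings. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 28:463–479, 1982.
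8. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
9. Sanjay Jain and Arun Sharma. Characterizing language identification in terms of computable numberings. *Annals of Pure and Applied Logic*, 84:51–72, 1997.
10. Sanjay Jain and Frank Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.
11. Sanjay Jain and Frank Stephan. Numberings optimal for learning. *Journal of Computer and System Sciences*, 76:233–250, 2010.
12. Daniel N. Osherson and Scott Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.
13. Robert I. Soare. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, Berlin, 1987.
14. Rolf Wiehagen and Walter Liepe. Charakteristische Eigenschaften von erkennbaren Klassen rekursiver Funktionen. *Journal of Information Processing and Cybernetics (EIK)*, 12:421–438, 1976.
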